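# Two Exclusive Partners per Gene Identify Mutual Exclusivity of Cancer Mutations under Unknown, Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutually exclusive alterations point to cancer pathways, but they are recorded with errors whose rates are unknown. We show that false positives can be separated from true alterations without a generative model of the latter. Let the true alterations of $n$ genes have an arbitrary joint distribution, and let each gene be observed with independent errors at its own unknown rates. Suppose that every gene is strictly exclusive with at least two others. Then the distributions of observed gene triples determine the false positive rates and all exclusive gene sets, among all explanations that give every gene an exclusive partner. Pathways may overlap and depend on each other in any way. One partner is not enough, and false negative rates are not identifiable. Genes without partners are allowed under an explicit nondegeneracy condition.

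For signals bounded away from zero, a polynomial-time algorithm estimates the false positive rates from $m$ patients with error $O((\log n/m)^{1/4}+\varepsilon^{1/2})$, where $\varepsilon$ bounds the co-occurrence of partners. This order is minimax optimal. For disjoint pathways of at least three genes, a linear program attains the parametric rate up to logarithmic factors. We also prove identifiability for disjoint impure pathways with a bounded number of hits, and for well-separated hidden tumor classes with their own error rates and a bounded number of true alterations per tumor.

## Author Summary

When two genes are reported as mutated in one tumor, either both are mutated or a call is wrong. Deciding how often each case occurs seems to require replicate measurements or a detailed model of cancer. We prove that exclusivity itself can settle the question. If calling errors are independent and every gene has two partners with which it is never truly mutated, the data reveal both the partners and the false positive rates. We also determine how many patients this takes.

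## Introduction

Genes of one cancer pathway are rarely altered together, and many methods search for pathways by scoring this mutual exclusivity [1,2]. Szczurek and Beerenwinkel [3] showed that false positive calls can reverse such rankings. They proposed a generative model of a single balanced pattern and estimated its error rates from the data. They left open how to handle unequal gene frequencies, several gene sets and efficient search. They also expected patterns confined to one tumor type to be lost in pooled cohorts.

Later models added gene-specific waiting times [4], progression between pathways [5] and tumor-specific alteration rates [6], and the sample complexity of pathway search has been studied [7]. However, true alterations also depend on subtype and mutation load [8], and any of these models may be misspecified. The underlying question therefore remains. Is the distinction between errors and true co-occurrence present in the data, or is it supplied by the model?

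General identifiability results do not answer this question. Results for latent class and latent factor models rely on hidden variables that each have several observed indicators [9–11]. Here each true alteration is measured once. Population recovery under unknown noise [12] assumes that there are few distinct true profiles. Known exclusivity constraints have been used to estimate the error rates of classifiers [13], but we know neither the constraints nor the rates. Closest in spirit is the identification of label noise by maximal denoising [14], which concerns a single noisy label.

Here, we leave the distribution of true alterations unrestricted, apart from an unknown set of gene pairs that never co-occur. First, we give an exact graph-theoretic criterion for identifiability of the false positive rates, together with a formula for them. Next, we turn the formula into an efficient estimator and prove that its rate is optimal. Finally, we treat pathways with several hits per tumor, and error rates that differ between hidden tumor classes.

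## Results

### Modeling mutual exclusivity under arbitrary dependence

Let $T\in\{0,1\}^n$ be the true alteration status of a patient, with an arbitrary distribution. Given $T$, the observed binary variables $Y_1,\dots,Y_n$ are independent, with

$$P(Y_g=1\mid T)=\alpha_g+\lambda_gT_g,\qquad \lambda_g=1-\alpha_g-\beta_g>0 .$$

Here $\alpha_g$ and $\beta_g$ are the false positive and false negative rates of gene $g$. An *explanation* of the distribution of $Y$ consists of a distribution of $T$ and error rates that produce it. Conditioning on $T$ gives, for every gene set $A$,

$$q_A:=E\prod_{g\in A}(Y_g-\alpha_g)=P(T_g=1\text{ for all }g\in A)\prod_{g\in A}\lambda_g\ \ge 0. \tag{1}$$

We write $p_g=EY_g$ and call $x_g=q_{\{g\}}=p_g-\alpha_g$ the *signal* of $g$.

Two genes are *partners* if each is sometimes truly altered, but never both together. Equivalently, $x_g,x_h>0$ and $q_{gh}=0$. Partners are the edges of the *exclusivity graph*, whose cliques are the mutually exclusive gene sets. We call genes with a partner *pathway genes*, and the others *bystanders*.

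Every dataset has the trivial explanation $T=Y$, in which errors count as true alterations and exclusivity is hidden. To exclude such explanations we need an observable trace of exclusivity. Let $c_{gh}$ and $c_{ghl}$ be the second and third joint central moments of $Y$. For an ordered pair $(g,h)$ and trial signals $s,t$, define the *residuals*

$$R_0=c_{gh}+st,\qquad R_l=c_{ghl}+s\,c_{hl}+t\,c_{gl}\quad(l\ne g,h). \tag{2}$$

They are the mean of $(Y_g-p_g+s)(Y_h-p_h+t)$ and its covariances with the other genes. We say that $(s,t)\in(0,1]^2$ *solves* $(g,h)$ if all residuals vanish. If $g$ and $h$ are partners, then $(x_g,x_h)$ is a solution. There can also be false solutions, for partners and non-partners alike.

An explanation is *regular* if no pair containing a bystander has a solution. This places no condition on pairs of pathway genes.

**Proposition 1.** *An explanation is regular if it has no bystanders, or if no bystander has negative covariance with another gene. For fixed error rates and a fixed graph with at least four bystanders, Lebesgue-almost every distribution of $T$ with that graph gives a regular explanation.*

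All proofs are given in Materials and Methods.

### Identifying mutual exclusivity with unknown error rates

An edge is *pendant* if one of its ends has no other partner.

**Theorem 1.** *Fix a regular explanation with exclusivity graph $G$. All regular explanations of the same observed distribution have the same pathway genes.*

*(a) If a pathway gene $g$ is not an end of a pendant edge of $G$, then all regular explanations assign it the same false positive rate,*

$$\alpha_g=p_g-\max\{s:\ (s,t)\text{ solves }(g,h)\text{ for some }h,t\}. \tag{3}$$

*(b) If every pathway gene has at least two partners in $G$, then all regular explanations have the graph $G$. Two pathway genes are partners exactly when $c_{gh}+(p_g-\alpha_g)(p_h-\alpha_h)=0$.*

*(c) Conversely, for every graph and every pendant edge $gh$, some observed distribution has two regular explanations whose false positive rates differ at both $g$ and $h$. One has the given graph, and the other has that graph with $g$ and $h$ exchanged.*

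Part (b) applies whenever each pathway gene lies in a mutually exclusive set of at least three genes. These sets may be unbalanced and may overlap arbitrarily. Both the coverage of a set and the choice of its altered gene may depend on other alterations and on any number of subtypes. The theorem holds because false solutions err in one direction only: they overstate the false positive rate.

In the setting of (b), equation (1) determines which sets of pathway genes ever co-occur. It also determines their true enrichment, since

$$\frac{P(T_g=1\text{ for all }g\in A)}{\prod_{g\in A}P(T_g=1)}=\frac{q_A}{\prod_{g\in A}x_g}.$$

False negative rates are not identifiable. Retain each true alteration of $g$ independently with probability $\lambda_g/(1-\alpha_g)$, and set $\beta_g=0$. This changes neither the observed distribution nor the graph. Thus the choice $\beta=0$, made for practical reasons in [3], loses nothing about exclusivity and gives the smallest coverage compatible with a regular explanation. It also shows that Proposition 1 of [3] needs a qualification, because coverage and false negative rate are confounded at zero impurity.

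### Estimating error rates from finite samples

We now observe $m$ independent patients and allow exclusivity to be approximate. For $0<\tau\le1$ and $0\le\varepsilon\le1$, let $\mathcal M(\tau,\varepsilon)$ be the class of explanations whose genes split into pathway genes and bystanders as follows.

1. Each pathway gene $g$ has $x_g\ge\tau$ and at least two *$\varepsilon$-partners*, meaning other pathway genes $h$ with $q_{gh}\le\varepsilon$.
2. For every pair containing a bystander and all $s,t\in[\tau,1]$, some residual has absolute value at least $\tau^2/2$.

The second condition holds, for example, if all covariances involving a bystander are at least $-\tau^2/2$. We say that there is a *gap* $\Delta$ if every pair of pathway genes has $q_{gh}\le\varepsilon$ or $q_{gh}\ge\Delta$.

Box 1 gives the empirical version of (3). For a failure probability $\omega\in(0,1)$, put

$$\xi=13\sqrt{\frac{\log(2n^3/\omega)}{2m}},\qquad \rho=\frac{2\sqrt{2\varepsilon+6\xi}}{\tau}.$$

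**Theorem 2.** *Suppose that the data come from $\mathcal M(\tau,\varepsilon)$ and that $\varepsilon+6\xi<\tau^2/2$. With probability at least $1-\omega$, the algorithm in Box 1 returns exactly the pathway genes, and for all distinct pathway genes $g,h$,*

$$|\hat\alpha_g-\alpha_g|\le2\rho,\qquad|\hat q_{gh}-q_{gh}|\le3\rho .$$

*If there is a gap $\Delta>2\varepsilon+6\rho$, the pairs with $\hat q_{gh}<\Delta/2$ are then exactly the $\varepsilon$-partners. The algorithm takes $O(mn^3+n^3\log n)$ arithmetic operations, counting square roots.*

The run time does not depend on the number or sizes of the pathways. For fixed $\tau$ and $\omega$, the error is $O((\log n/m)^{1/4}+\sqrt\varepsilon)$. As in some mixture problems [15], the fourth root cannot be avoided.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $n\ge4$ and $\tau\le1/10$.*

*(a) For every estimator there is an explanation in $\mathcal M(\tau,\varepsilon)$ under which, with probability at least $3/8$, the false positive rate of some pathway gene is missed by at least*

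$$c\,\min\{1,\ (\log n/m)^{1/4}+\sqrt\varepsilon\}.$$

*(b) If $0<\Delta\le1/500$ and $m\le c\,\Delta^{-4}\log n$, every estimator of the exclusivity graph fails with probability at least $3/8$ on some explanation in $\mathcal M(\tau,0)$ with gap $\Delta$.*

For fixed $\tau\le1/10$ and small $\Delta$, recovering the graph over $\mathcal M(\tau,0)$ therefore takes $\Theta(\Delta^{-4}\log n)$ patients. With known error rates and pathway genes, averaging in (1) needs only $O(\Delta^{-2}\log n)$.

The hard instances consist of overlapping three-gene pathways. For disjoint pathways, most of this extra cost disappears. On the pathway genes returned by Box 1, solve the linear program

$$\text{minimize }\sum_gz_g\quad\text{subject to}\quad z_g+z_h\ge\log\max(-\hat c_{gh},\tau^2)\quad(g\ne h), \tag{4}$$

and set $\tilde\alpha_g=\hat p_g-\min(1,e^{z_g})$. This program is the dual of a fractional perfect matching problem. It attributes as much as possible to errors while keeping the corrected co-occurrences nonnegative.

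**Theorem 4.** *In addition to the assumptions of Theorem 2, suppose that every set $I$ of pathway genes containing no two $\varepsilon$-partners has at least $2|I|$ distinct $\varepsilon$-partners. With probability at least $1-\omega$, every optimum of (4) satisfies, for all pathway genes,*

$$|\tilde\alpha_g-\alpha_g|\le\xi+(2\log_2n+3)\,\frac{\varepsilon+\xi}{\tau^2}.$$

The extra assumption holds if the pathway genes can be partitioned into sets of at least three pairwise $\varepsilon$-partners. The partition need not be known.

### Modeling impure patterns

Some pathways are often hit more than once. For $j\ge1$, call $S$ a *$j$-hit pathway* if no tumor has more than $j$ true alterations in $S$, and every $j$ genes of $S$ are altered together with positive probability. The frequency of multiple hits is unrestricted.

**Theorem 5.** *Consider explanations in which all genes are partitioned into $j_S$-hit pathways $S$ with $|S|\ge2j_S+1$. Two such explanations of one observed distribution have the same false positive rates, even if their partitions and the numbers $j_S$ differ. They therefore agree on which gene sets co-occur.*

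*For every $j$, uniqueness fails for $j$-hit pathways of size $2j$. It also fails for 2-hit pathways of size five if they may overlap.*

The last statement shows that the freedom to overlap in Theorem 1 does not extend even to double hits.

### Modeling error rates that differ between hidden tumor classes

In a pooled cohort, sequencing batches and hypermutated tumors may have their own false positive rates. Suppose that the cohort is a mixture of unlabeled classes with positive weights, each with its own explanation.

**Theorem 6.** *Consider mixtures of at most $r$ classes in which no tumor has more than $D$ true alterations, and any two classes differ in the false positive rates of at least $6r(D+1)$ genes. Two such mixtures with the same observed distribution have the same class weights and the same class-specific distributions of $Y$, up to relabeling.*

*Suppose also that all class-specific explanations in both mixtures are regular, and that in one mixture every pathway gene of every class has at least two partners. Then in each class the exclusivity graphs agree, as do the false positive rates of the pathway genes.*

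Genes that are never truly altered count toward the separation of classes. Under these conditions, a pattern that is exclusive in only one class remains identifiable in the pooled data.

## Discussion

The main result is that, with independent errors and regular bystanders, two exclusive partners per pathway gene can replace a generative model. The false positive rates, the exclusive sets and the true enrichments are then properties of the observed distribution. The first two can be computed from gene triples, without searching over candidate pathways. Pairs alone do not suffice, because the two distributions used to prove Theorem 3 have identical means and covariances.

The results have several limits. Errors must be independent across genes within a class. The theorems establish exclusivity but not its cause, so two genes altered only in different subtypes also count as partners. The impurity mechanism of [3], which permits any number of extra hits, is covered only approximately, through $\varepsilon$. The constants in Theorems 2 and 4 are not tuned for present cohorts, and we have not analyzed tumor data. Finally, Theorems 5 and 6 concern identifiability alone. Efficient estimators and optimal rates in those settings remain open.

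## Materials and Methods

### Residuals in terms of true co-occurrence

Fix an explanation, a pair $(g,h)$ and trial signals $s,t$. Put $u=s-x_g$ and $v=t-x_h$. Since $c_{gh}=q_{gh}-x_gx_h$,

$$R_0=q_{gh}+ut+vx_g. \tag{5}$$

Next, expand $E[(Y_g-\alpha_g+u)(Y_h-\alpha_h+v)(Y_l-\alpha_l)]$ once in central moments and once by (1). This gives

$$R_l+x_lR_0=q_{ghl}+u\,q_{hl}+v\,(q_{gl}+u\,x_l). \tag{6}$$

By (1), $0\le q_{ghl}\le\min(q_{gh},q_{hl})$. Setting $u=v=0$ confirms that the true signals of two partners solve their pair.

**Lemma 1.** *If $(s,t)$ solves $(g,h)$ and $h$ has a partner $l\ne g$, then $s\le x_g$.*

*Proof.* Suppose $u>0$. Equation (5) with $R_0=0$ gives $vx_g<0$, so $v<0$. Since $q_{hl}=q_{ghl}=0$ and $x_l>0$, the right side of (6) is negative. The left side is zero, a contradiction. ∎

Combining two constraints through a shared variable resembles the transfer rule for quantum 2-SAT [16]. Here nonnegativity of the true distribution turns the combination into an inequality.

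**Proof of Proposition 1.** A solution requires $c_{gh}=-st<0$, which proves the first statement.

For the second, fix a pair $(g,h)$ containing a bystander, and two further bystanders $l,l'$. These four genes span no edge. Marginalization is therefore a linear map from the distributions on independent sets of the graph onto all distributions of the four true variables. Preimages of null sets under this map are null.

The error process is an invertible linear map, so the observed means and joint central moments are smooth coordinates for the four-gene distribution. Outside a null set, $c_{hl}c_{gl'}\ne c_{gl}c_{hl'}$. The equations $R_l=R_{l'}=0$ then determine $s,t$ from coordinates other than $c_{gh}$, and $c_{gh}=-st$ holds only on a null set. There are finitely many pairs. ∎

### Proof of Theorem 1

In a regular explanation, the pathway genes are exactly the genes that belong to a pair with a solution. This set depends only on the observed distribution.

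**(a)** Suppose that $(s,t)$ solves $(g,h)$. Then $h$ is a pathway gene. It has a partner other than $g$, since otherwise $gh$ would be pendant. Lemma 1 gives $s\le x_g$. Any partner of $g$ gives a solution with $s=x_g$. This proves (3) for the given explanation.

Mark a second regular explanation with primes. There $g$ has a partner, so $x'_g$ is the first entry of a solution, and $x'_g\le x_g$. Suppose that $x'_g<x_g$, and let $h$ be a partner of $g$ in $G$.

The point $(x_g,x_h)$ solves $(g,h)$. By Lemma 1, applied to the second explanation, $h$ has no partner other than $g$ in $G'$. As $h$ is a pathway gene, $gh$ is an edge of $G'$. Hence

$$x'_gx'_h=-c_{gh}=x_gx_h,$$

and so $x'_h>x_h$. On the other hand, $(x'_h,x'_g)$ solves $(h,g)$, and $g$ has a partner other than $h$ in $G$. Lemma 1, applied to the first explanation, gives $x'_h\le x_h$. This contradiction shows that $x'_g=x_g$.

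**(b)** There are no pendant edges, so (a) determines $x_g$ for all pathway genes. It therefore determines every $q_{gh}=c_{gh}+x_gx_h$ between them.

**(c)** We take all false negative rates to be zero. Let $Q$ be the distribution of two binary variables with means $1/2$ and covariance $-1/50$. It arises from an exclusive pair with false positive rates $(3/10,\,2/5)$ and true frequencies $(2/7,\,1/6)$, whose signals are $(1/5,\,1/10)$. Since $Q$ is symmetric, it also arises with the two genes exchanged.

Let $h$ be the only neighbor of $g$. Let isolated genes never be altered, and let all genes other than $g,h$ be observed without error. Draw the altered set $A$ among the remaining non-isolated genes uniformly from the independent sets of the graph they induce.

- If $A$ contains no neighbor of $h$, draw $(Y_g,Y_h)$ from $Q$.
- Otherwise, draw $Y_g$ and $Y_h$ independently with means $2/5$.

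With $(\alpha_g,\alpha_h)=(3/10,2/5)$, the first case is an exclusive pair. The second case has $T_h=0$ and $P(T_g=1\mid A)=1/7$. Thus $g$ co-occurs with every non-isolated gene except $h$, and $h$ co-occurs with exactly its non-neighbors among these genes. The exclusivity graph is the given one, and the explanation is regular by Proposition 1. The observed distribution is symmetric in $g$ and $h$, so exchanging them gives the second explanation. ∎

### Proof of Theorem 2

> **Box 1. Estimating false positive rates and exclusivity.**
>
> **Input:** an $m\times n$ binary matrix, and $\tau,\varepsilon,\omega$.
>
> 1. Compute the empirical means $\hat p_g$ and central moments $\hat c_{gh},\hat c_{ghl}$.
> 2. For each ordered pair $(g,h)$, *accept* $(s,t)\in[\tau,1]^2$ if all empirical residuals (2) have absolute value at most $\varepsilon+3\xi$.
> 3. Declare $g$ a pathway gene if some pair $(g,h)$ has an accepted point. Let $\hat x_g$ be the largest accepted $s$ over all $h$.
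>
> **Output:** $\hat\alpha_g=\hat p_g-\hat x_g$ and $\hat q_{gh}=\hat c_{gh}+\hat x_g\hat x_h$ for the pathway genes.

**Moments.** By Hoeffding's inequality, with probability at least $1-\omega$ all raw moments of at most three genes are estimated to within $\xi/13$. We work on this event. With $M$ denoting raw moments,

$$c_{ghl}=M_{ghl}-p_gM_{hl}-p_hM_{gl}-p_lM_{gh}+2p_gp_hp_l .$$

Its error is at most $(1+6+6)\xi/13=\xi$, and the same bound holds for $c_{gh}$. Each empirical residual is therefore within $3\xi$ of the true one, uniformly on $[\tau,1]^2$.

**True signals are accepted.** Let $g,h$ be $\varepsilon$-partners. At $(x_g,x_h)$, equations (5) and (6) give $R_0=q_{gh}$ and $R_l=q_{ghl}-x_lq_{gh}$. Both have absolute value at most $\varepsilon$. Thus every pathway gene is declared, and $\hat x_g\ge x_g$.

**Accepted signals are not much larger.** Let $(s,t)$ be accepted for $(g,h)$. Its true residuals are bounded in absolute value by $\kappa=\varepsilon+6\xi<\tau^2/2$, so neither gene is a bystander. Choose an $\varepsilon$-partner $l\ne g$ of $h$.

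If $u\tau\le2\kappa$, then $u\le\rho$ because $\kappa<1$. Otherwise, (5) gives

$$vx_g\le\kappa-u\tau<-u\tau/2,$$

and hence $v<-u\tau/2$. Using $u\le1$ and $x_l\ge\tau$ in (6), we obtain

$$-2\kappa\le R_l+x_lR_0\le2\varepsilon-u^2\tau^2/2 .$$

Again $u\le2\sqrt{\varepsilon+\kappa}/\tau=\rho$.

We conclude that $0\le\hat x_g-x_g\le\rho$. Since $\xi\le\rho$ and all signals lie in $[0,1]$, the bounds on $\hat\alpha_g$ and $\hat q_{gh}$ follow. So does the statement about the gap.

**Run time.** The moments take $O(mn^3)$ operations. For each pair, the box and the constraints on $R_l$ define a convex polygon, computable in $O(n\log n)$ operations. The remaining constraint involves only $st$. From an interior point of the polygon one can increase $s$ with $st$ fixed, so a maximizer lies on the boundary. On each side it is found by solving two quadratic inequalities in one variable. ∎

### Proof of Theorem 3

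**Two nearly identical distributions.** Let $x=1/10$ and $y=x+\eta$, with $0<\eta\le1/100$. On four genes take

$$x_1=x_2=x,\qquad x_3=x_4=y,\qquad\alpha_g=\tfrac12-x_g,\qquad\beta_g=0 .$$

Let genes 3 and 4 be the only ones that co-occur, with $q_{34}=y^2-x^2$. The true frequencies $x_g/\lambda_g$ lie in $[1/6,1/5]$, and the probability $q_{34}/\lambda_3^2$ is smaller than these. Hence this defines a distribution of $T$, with $P(T=0)\ge4/15$. Its maximal exclusive sets are $\{1,2,3\}$ and $\{1,2,4\}$.

Let $P_1$ be the observed distribution. Obtain $P_2$ and its explanation by exchanging $1\leftrightarrow3$ and $2\leftrightarrow4$. The two explanations have different graphs, and their false positive rates differ by $\eta$ at every gene.

Under $P_1$, all means are $1/2$, $c_{12}=c_{34}=-x^2$, and the other covariances equal $-xy$. These values, and the joint central moment of all four genes, are unchanged by the exchange. From

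$$c_{ghl}=q_{ghl}-x_gq_{hl}-x_hq_{gl}-x_lq_{gh}+2x_gx_hx_l$$

we get $c_{123}=c_{124}=2x^2y$ and $c_{134}=c_{234}=x(x^2+y^2)$. Each third moment therefore changes by $\pm x\eta^2$. The expansion

$$P(Y=a)=\frac1{16}\sum_AE\Big[\prod_{g\in A}(2Y_g-1)\Big]\prod_{g\in A}(2a_g-1)$$

now gives $|P_1(a)-P_2(a)|\le2x\eta^2=\eta^2/5$ for all $a\in\{0,1\}^4$. Also $P_1(a)\ge\frac4{15}(0.39)^4>1/200$. Hence

$$\chi^2(P_2\,\|\,P_1)\le128\,\eta^4 .$$

**Sampling error.** We use the standard reduction to testing [17]. Form $k=\lfloor n/4\rfloor$ independent blocks, and let the remaining genes never be altered. Under the null hypothesis every block has distribution $P_1$. Under alternative $i$, block $i$ has distribution $P_2$ instead. All these explanations lie in $\mathcal M(\tau,0)\subseteq\mathcal M(\tau,\varepsilon)$.

Under the null, the $k$ likelihood ratios are independent with mean one. For $m$ patients, the $\chi^2$-divergence of the uniform mixture of alternatives from the null is therefore at most

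$$\frac{(1+128\eta^4)^m-1}{k}.$$

If $128\,m\eta^4\le\log(1+k/4)$, this is at most $1/4$, and the total variation distance is at most $1/4$. Every test then errs with probability at least $3/8$ under the null or under some alternative.

An estimator with error below $\eta/2$ yields a correct test. Since $\log(1+k/4)$ is at least a constant times $\log n$, choosing the largest admissible $\eta$ proves the sampling term in (a). A correct graph also yields a correct test. The gap is at least $\min(q_{34},1/100)\ge\eta/5$, so taking $\eta=5\Delta$ proves (b).

**Impurity.** Let $\varepsilon>0$. We adapt a standard argument for contamination models [18]. Let $P_*$ be uniform on $\{0,1\}^4$. Under either set of error rates, $P_*$ arises from independent true alterations for which every configuration has probability at least $6^{-4}$.

The inverse of the error process preserves total mass, and its norm is bounded uniformly in $\eta$. Hence there is an absolute constant $c_0>0$ such that, for $\eta^2\le c_0\varepsilon$,

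$$P_{**}=P_*+\frac{1-\varepsilon}{\varepsilon}(P_2-P_1)$$

arises from a distribution of $T$ under the first set of rates. Now

$$(1-\varepsilon)P_1+\varepsilon P_{**}=(1-\varepsilon)P_2+\varepsilon P_* .$$

The two sides are explained by the two different sets of rates. The signals are unchanged, and former partners co-occur with probability at most $\varepsilon$. Using this distribution in one block gives two indistinguishable members of $\mathcal M(\tau,\varepsilon)$. Under one of them, the error is at least $\eta/2$ with probability at least $1/2$. Take $\eta=\min(1/100,\sqrt{c_0\varepsilon})$. The larger of the two lower bounds is at least their average, which proves (a). ∎

### Proof of Theorem 4

We work on the event in the proof of Theorem 2, so the pathway genes are correct. Put $\theta=(\varepsilon+\xi)/\tau^2$ and $a_{gh}=\max(-\hat c_{gh},\tau^2)$. For all pairs of pathway genes, $a_{gh}\le x_gx_h+\xi$. For $\varepsilon$-partners, also $x_gx_h\le a_{gh}+\varepsilon+\xi$. Both $a_{gh}$ and $x_gx_h$ are at least $\tau^2$.

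Program (4) is feasible, and summing its constraints shows that it is bounded. Let $z$ be an optimum and put $d_g=z_g-\log x_g$. Call a pair *tight* if its constraint holds with equality. Taking logarithms above gives

$$d_g+d_h\le\theta\ \text{ for tight pairs},\qquad d_g+d_h\ge-\theta\ \text{ for $\varepsilon$-partners}. \tag{7}$$

Let $A_b=\{g:d_g\ge b\}$. We claim that

$$|A_{b-2\theta}|\ge2|A_b|\qquad\text{for }b>3\theta/2. \tag{8}$$

By (7), $A_b$ contains no tight pair. Let $I$ be the set of genes that form a tight pair with a member of $A_b$. As in the theory of fractional vertex covers [19], lower $z$ on $A_b$ and raise it on $I$ by the same small amount. This preserves feasibility, so optimality gives $|I|\ge|A_b|$.

On $I$ we have $d_g\le\theta-b<-\theta/2$. By (7), $I$ contains no two $\varepsilon$-partners. It therefore has at least $2|I|$ distinct $\varepsilon$-partners, and each of them has $d_h\ge b-2\theta$. This proves (8).

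If $\max_gd_g>(2\log_2n+3/2)\theta$, we can start at this maximum and apply (8) a total of $\lfloor\log_2n\rfloor+1$ times. This produces more than $n$ genes, which is impossible. Every pathway gene has an $\varepsilon$-partner, so (7) also bounds $d_g$ from below. Altogether,

$$|d_g|\le(2\log_2n+3)\,\theta .$$

The map $z\mapsto\min(1,e^z)$ is 1-Lipschitz and $|\hat p_g-p_g|\le\xi$, which proves the theorem. ∎

### Proof of Theorem 5

**Uniqueness.** For two explanations, put $U=\{g:\alpha'_g>\alpha_g\}$ and $L=\{g:\alpha'_g<\alpha_g\}$. By (1),

$$q_A=\sum_{B\subseteq A}q'_B\prod_{g\in A\setminus B}(\alpha'_g-\alpha_g).$$

If $A\cap L=\emptyset$, all terms are nonnegative. For such $A$ and $g\in U\setminus A$, keeping only the terms of $q_{A\cup\{g\}}$ with $g\notin B$ gives

$$q_{A\cup\{g\}}\ge(\alpha'_g-\alpha_g)\,q_A. \tag{9}$$

Let $S$ be a $j$-hit pathway in the first partition that contains a gene $g\in U$. Starting from $q_\emptyset=1$, inequality (9) gives $q_{S\cap U}>0$. Hence $|S\cap U|\le j$.

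If $|S\cap L|\le j$, we could choose a set $A$ of $j$ genes in $S\setminus(L\cup\{g\})$. Then $q_A>0$, and (9) would give $j+1$ co-occurring genes in $S$. Thus $|S\cap L|>j\ge|S\cap U|$.

Summing over the pathways that meet $U$ shows that $U\ne\emptyset$ implies $|L|>|U|$. By symmetry, $L\ne\emptyset$ implies $|U|>|L|$. Both sets are therefore empty. Equation (1) then gives $q_A=q'_A$ for all $A$.

**Size $2j$.** Take two groups of $j$ genes. Choose a uniform perfect matching between them, and draw the matched pairs independently from the distribution $Q$ in the proof of Theorem 1(c). Assign false positive rate $3/10$ to either group and $2/5$ to the other.

Under both assignments the matched pairs are exclusive, so there are at most $j$ hits. For every set of $j$ genes, some matching has no pair inside the set, and so the set occurs with positive probability. Both assignments thus give a $j$-hit pathway.

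**Overlap.** Let $V_1,V_2$ be two copies of the projective plane of order three. Each has 13 points and 13 lines of four points. Assign to the genes $g$ of each copy, bijectively, the lines $\ell(g)$ of the other copy. Let $Y$ follow a mixture of the following product distributions, in which all unspecified means are $1/2$.

- For each gene $g$, a component of weight $w$ gives $g$ mean 1.
- For each gene $g$ and each pair $B\subset\ell(g)$, a component of weight $w/30$ gives both genes of $B$ mean 1 and gives $g$ mean $1/4$.

Here $w$ normalizes the weights. Take $\beta=0$, with $\alpha=1/4$ on $V_1$ and $\alpha=1/2$ on $V_2$. Inverting the error process replaces the means $(1,\,1/2,\,1/4)$ by $(1,\,1/3,\,0)$ on $V_1$ and by $(1,\,0,\,-1/2)$ on $V_2$.

Negative mass comes only from components $(g,B)$ with $g\in V_2$, on configurations whose altered set in $V_2$ is $\{g\}$. On each such configuration it is at most $6\cdot\frac1{30}\cdot\frac12\cdot9=\frac9{10}$ times the positive mass from the first component for $g$. The result is therefore a distribution of $T$.

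For $g\in V_1$, consider the five genes $\ell(g)\cup\{g\}$. At most two genes of $V_2$ are ever altered. Two points lie on a unique line, so if two genes of $\ell(g)$ are altered, then $g$ is not. Every pair in $\ell(g)$ occurs, and every $h\in\ell(g)$ occurs with $g$ through the first component for $h$. These sets are thus 2-hit pathways, and they cover all genes. Exchanging the roles of $V_1$ and $V_2$ gives a second explanation, with a different false positive rate at every gene. ∎

### Proof of Theorem 6

We isolate one class with a product of linear factors, a familiar device for mixtures of product distributions (compare [20]). Distances between vectors are Hamming distances.

A signed measure $\nu$ on $\{0,1\}^n$ has *order at most $D$ at* $a\in\mathbb R^n$ if

$$\int\prod_{g\in A}(y_g-a_g)\,d\nu=0\qquad\text{whenever }|A|>D .$$

By (1), each class has order at most $D$ at its vector of false positive rates. If $a'$ is at distance $d$ from $a$, then order at most $D$ at $a$ implies order at most $D+d$ at $a'$. Indeed, a product of more than $D+d$ factors centered at $a'$ contains more than $D$ factors centered at $a$.

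**Lemma 2.** *Let $\nu_0+\dots+\nu_k=0$, where $\nu_i$ has order at most $D_i$ at $a^i$. If every $a^i$ with $i\ge1$ is at distance at least $D_0+\sum_{j=1}^k(D_j+1)$ from $a^0$, then $\nu_0=0$.*

*Proof.* The products $\prod_{g\in A}(y_g-a^0_g)$ form a basis of the functions on $\{0,1\}^n$. If $\nu_0\ne0$, choose an inclusion-maximal $A$ whose product has nonzero integral against $\nu_0$. Then $|A|\le D_0$.

By the distance assumption, we can successively choose disjoint sets $B_1,\dots,B_k$ outside $A$ such that $|B_i|=D_i+1$ and $a^i_g\ne a^0_g$ for all $g\in B_i$. Put

$$F(y)=\prod_{g\in A}(y_g-a^0_g)\ \prod_{i=1}^k\prod_{g\in B_i}(y_g-a^i_g).$$

For $i\ge1$, every term in the expansion of $F$ at $a^i$ contains $B_i$, so $\int F\,d\nu_i=0$. Every term in the expansion at $a^0$ contains $A$. By maximality only the term for $A$ contributes to $\int F\,d\nu_0$, and its coefficient $\prod_i\prod_{g\in B_i}(a^0_g-a^i_g)$ is nonzero. This contradicts $\sum_i\nu_i=0$. ∎

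Put $H=2r(D+1)$, so that the rate vectors within either mixture are at distance at least $3H$. The difference of the two mixtures is a vanishing sum of at most $2r$ nonzero signed measures.

Since $D+(2r-1)(D+1)<H$, Lemma 2 shows that every rate vector has another one at distance less than $H$. That vector belongs to the other mixture, and it is unique by the triangle inequality. This matches the classes of the two mixtures bijectively.

Let $\nu_0$ be the difference of two matched weighted classes, and let $a^0$ be the rate vector of the first. Then $\nu_0$ has order at most $D+H$ at $a^0$. At most $2r-2$ classes remain, and their rate vectors are at distance at least $2H$ from $a^0$. As

$$2H\ge D+H+(2r-2)(D+1),$$

Lemma 2 gives $\nu_0=0$. Matched classes thus have equal weights and equal observed distributions. The second statement follows by applying Theorem 1 in each class. ∎
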